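# Existence of a divergence for the normalized estimating equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** A normalized estimating equation uses a weighted score function whose weights are rescaled to have mean one. It has a root with a small latent bias under heavy contamination, but a corresponding divergence for general models is known only for the density power weight. This paper asks whether the equation minimizes anything for other weights. For a fixed smooth weight, the answer is negative in the normal model of dimension at least two. On an open set of samples, some compact submodel has no root, and every smooth planar vector field, restricted to a disc, is a positive multiple of the estimating function of a submodel. The answer becomes positive when the weight is shifted by a data-dependent rule. Every positive continuous weight with an integrable left tail then yields an affine invariant divergence. For integrable weights whose logarithmic derivative is bounded by one half, every global minimizer has a small latent bias when the outliers are distant and their proportion is below one half. This holds in any closed model of log-concave densities that contains the target. With a Cauchy-shaped weight, the estimator over all log-concave densities attains the minimax Hellinger rate up to logarithmic factors, apart from a term that vanishes as the outliers recede.

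**AMS 2000 subject classifications:** Primary 62F35; secondary 62G07.

**Keywords and phrases:** Divergence, integrability, latent bias, log-concave density, normalized estimating equation.

## 1. Introduction

A common way to protect the likelihood equation from outliers is to give a small weight to observations of low density. Write $f_\theta(x)$ for a parametric density, $l=l(x;\theta)$ for its logarithm and $s=\partial l/\partial\theta$ for its score. Let $G$ be the empirical or the underlying distribution. For a weight $\xi(l)$, the non-normalized estimating equation is $\mathrm E_G[\xi(l)s]=\mathrm E_{f_\theta}[\xi(l)s]$. It comes from a Bregman divergence (Basu et al., 1998; Eguchi and Kano, 2001; Murata et al., 2004). The normalized estimating equation is

$$
\frac{\mathrm E_G[\xi(l)s]}{\mathrm E_G[\xi(l)]}=\frac{\mathrm E_{f_\theta}[\xi(l)s]}{\mathrm E_{f_\theta}[\xi(l)]}. \tag{1.1}
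$$

For the density power weight $\xi(l)=e^{\gamma l}$, it is due to Windham (1995) and comes from the $\gamma$-divergence (Jones et al., 2001; Fujisawa and Eguchi, 2008).

Fujisawa (2013) introduced (1.1) for a general weight, such as the logistic weight $e^l/(e^l+\eta)$. He showed that it has a root whose latent bias, the difference between its limit and the target, is small even when the proportion of outliers is large. He also remarked, without proof, that a corresponding divergence is often impossible to construct.

Later results have singled out the $\gamma$-divergence within prescribed families. Kanamori and Fujisawa (2014) characterized it among composite scores by affine invariance, applicability to regression and the redescending property. Kobayashi (2025) showed that it is the only redescending member of a family of norm-based Bregman divergences. Kobayashi and Watanabe (2020) studied special models in which the bias correction vanishes, so that normalization is automatic.

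Even the $\gamma$-divergence does not identify the favorable root. Kuchibhotla, Mukherjee and Basu (2019) showed that its global minimizer can be degenerate and that the reported small bias is typically attained at a local minimizer.

We therefore ask whether (1.1) minimizes anything, and whether its favorable root can be made a global minimizer. First, we give a local criterion for the existence of an objective function. In the multivariate normal model, it excludes every fixed smooth weight except the density power. Second, we show that the obstruction disappears if a shift of the weight, such as the constant $\eta$ above, is tuned by one scalar equation. Third, for a class of integrable weights and for log-concave models, we prove that the resulting global minimizer has a small latent bias when the outliers are distant and form less than half of the data. The model may be infinite-dimensional.

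The rest of the paper proceeds as follows. Section 2 gives the basic identity. Section 3 treats the non-existence of a divergence, and Section 4 constructs the self-tuned divergence. Its latent bias and rate of convergence are studied in Sections 5 and 6. Section 7 contains further remarks. The proofs are in the appendices.

## 2. Estimating equation

Throughout, $\xi$ is positive and continuous on $\mathbb R$, and $\int_{-\infty}^0\xi<\infty$. Put

$$
\rho(t)=\int_{-\infty}^t\xi(u)\,du,\qquad U(t)=\int_{-\infty}^te^u\xi(u)\,du,
$$

with $\rho(-\infty)=U(-\infty)=0$. Note that $U(t)\le e^t\rho(t)$. For a function $\varphi$ with values in $[-\infty,\infty)$, let

$$
R_G(\varphi)=\mathrm E_G[\rho(\varphi)],\qquad V(\varphi)=\int U(\varphi)\,dx .
$$

The Bregman criterion of the non-normalized equation is $V(l)-R_G(l)$.

We allow the weight to be shifted by a smooth *tuning function* $c(\theta)$, which may depend on $G$. For the logistic weight, this replaces $\eta$ by $\eta e^{-c(\theta)}$. Let $\varphi_\theta=l(\cdot\,;\theta)+c(\theta)$. The normalized estimating equation with the shifted weight is $\Psi(\theta)=0$, where

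$$
\Psi(\theta)=\mathrm E_G[\xi(\varphi_\theta)s]-\mathrm E_G[\xi(\varphi_\theta)]\,
\frac{\mathrm E_{f_\theta}[\xi(\varphi_\theta)s]}{\mathrm E_{f_\theta}[\xi(\varphi_\theta)]}.
$$

The case $c\equiv0$ is (1.1). Define three scalar functions by

$$
R(\theta)=R_G(\varphi_\theta),\qquad V(\theta)=V(\varphi_\theta),\qquad
\lambda(\theta)=\frac{\mathrm E_G[\xi(\varphi_\theta)]}{\int e^{\varphi_\theta}\xi(\varphi_\theta)\,dx}.
$$

Let the parameter space $\Theta$ be open in $\mathbb R^k$. The equation is called *regular* if these functions are $C^\infty$ and $R$ and $V$ can be differentiated under the integral sign. In this case,

$$
\nabla R=\mathrm E_G[\xi(\varphi_\theta)(s+\nabla c)],\qquad
\nabla V=\int e^{\varphi_\theta}\xi(\varphi_\theta)(s+\nabla c)\,dx .
$$

The terms containing $\nabla c$ cancel in $\nabla R-\lambda\nabla V$. Hence, for every tuning function,

$$
\Psi=\nabla R-\lambda\nabla V. \tag{2.1}
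$$

## 3. Non-existence of divergence

A smooth submodel $u\mapsto\theta(u)$ has the estimating function $(\partial\theta/\partial u')'\Psi(\theta(u))$. A divergence is defined on densities, so it must serve all submodels at once. We accordingly call a lower semicontinuous function $L$ on $\Theta$ an *objective function* if, on every smooth submodel without boundary, every minimizer of $L$ is a root of the equation of that submodel. We do not require $L$ to be differentiable or to depend on $G$ in any particular way.

**Theorem 3.1.** *Suppose that the equation is regular.*

*(i) Assume that $\nabla R$, $\nabla\lambda$ and $\nabla V$ are linearly dependent throughout an open set. Near each point of this set with $\Psi\ne0$, we have $\Psi=-w\nabla L$ for smooth functions $L$ and $w>0$.*

*(ii) Assume that the three gradients are linearly independent at $\theta_0$. Every neighborhood of $\theta_0$ contains a smooth simple closed curve through $\theta_0$ whose estimating equation has no root. In particular, no objective function exists on any neighborhood of $\theta_0$.*

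*(iii) In case (ii), assume also that $k\ge5$. Let $v$ be any smooth vector field on $\mathbb R^2$, and let $B$ be an open disc centered at zero. For all small $\tau>0$, there is an embedded submodel $\theta:B\to\Theta$ with $\theta(0)=\theta_0$ whose estimating function equals $\tau^2v$.*

For the density power weight, $\lambda=\gamma R/\{(1+\gamma)V\}$, so the gradients are always dependent. The next theorem shows that no other fixed smooth weight has this property.

**Theorem 3.2.** *Consider the model $N(\mu,\Sigma)$ on $\mathbb R^d$, $d\ge2$, with $c\equiv0$. Suppose that $\xi$ is $C^\infty$, that each of its derivatives is bounded on $(-\infty,0]$, and that $\xi(t)$ is not of the form $Ae^{\gamma t}$. Then there are a parameter $\theta_0$ and, for each $n\ge2$, a nonempty open set of samples of size $n$ with the following property. If $G_n$ is the empirical distribution of such a sample, the conclusions of Theorem 3.1 (ii) and (iii) hold at $\theta_0$ for*

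$$
G=(1-\varepsilon)N(\mu_0,\Sigma_0)+\varepsilon G_n,\qquad 0<\varepsilon\le1 .
$$

*If $\xi$ is real analytic, the set of samples can be taken to have full Lebesgue measure. For the logistic weight, $\theta_0$ is arbitrary.*

The case $\varepsilon=1$ is the sample equation. The case of small $\varepsilon$ shows that two outlying points of arbitrarily small mass already cause the failure in the limiting equation.

By (iii), the flow of the estimating function can have periodic orbits. Such a function cannot be written as $-M(u)\nabla L(u)$ even with a positive definite matrix $M(u)$, because $L$ would strictly decrease around the orbit. These phenomena have classical analogues in demand theory, namely the integrability problem (Samuelson, 1950) and the arbitrariness of excess demand functions (Sonnenschein, 1972).

## 4. Self-tuned divergence

Theorem 3.1 suggests choosing the tuning function so that one of $R$, $V$ and $\lambda$ is constant. Two of these choices are familiar for the density power weight. Fixing $V$ is the volume normalization of Chen et al. (2013). Fixing $\lambda=1$ amounts to fitting the unnormalized model $e^cf_\theta$, as in Kanamori and Fujisawa (2015).

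We fix $R$, the only one of the three that carries no unit of volume. The idea of minimizing a volume under a constraint on a sample mean is borrowed from S-estimators (Rousseeuw and Yohai, 1984; Davies, 1987).

Let $0<b<\rho(\infty)$. For a bounded density $h$, the function $c\mapsto R_G(\log h+c)$ is continuous and tends to zero as $c\to-\infty$. It is strictly increasing unless it vanishes identically. Define $c(G,h)$ and $C(G,h)$ by

$$
R_G\bigl(\log h+c(G,h)\bigr)=b,\qquad C(G,h)=V\bigl(\log h+c(G,h)\bigr), \tag{4.1}
$$

with $C(G,h)=\infty$ if there is no solution. By monotonicity,

$$
R_G(\log h+c)\ge b\quad\Longrightarrow\quad C(G,h)\le V(\log h+c). \tag{4.2}
$$

The self-tuned estimator minimizes $C(G,h)$ over the model, with $G$ the empirical distribution. It needs no density estimate. When $G$ has a bounded density $g$, put

$$
D(g,h)=\log C(G,h)-\log C(G,g).
$$

**Theorem 4.1.** *Let $\xi$ be any weight as in Section 2, and let $g$ and $h$ be bounded densities.*

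*(i) $D(g,h)\ge0$, with equality if and only if $g=h$ almost everywhere.*

*(ii) For Lebesgue densities on $\mathbb R^d$, $D$ is invariant under nonsingular affine transformations.*

*(iii) Let the densities $f_\theta$ be positive and bounded. Assume that $R_G(l+c)$ and $V(l+c)$ are continuously differentiable in $(\theta,c)$ under the integral sign. For the tuning function $c(\theta)=c(G,f_\theta)$,*

$$
\nabla_\theta C(G,f_\theta)=-\Psi(\theta)/\lambda(\theta).
$$

*(iv) For $\xi(t)=e^{\gamma t}$, $D$ is $1+\gamma$ times the $\gamma$-divergence:*

$$
D(g,h)=\frac1\gamma\log\int g^{1+\gamma}-\frac{1+\gamma}{\gamma}\log\int gh^\gamma+\log\int h^{1+\gamma}.
$$

For example, the logistic weight acquires a divergence when $\eta$ is determined at each $\theta$ by $\mathrm E_G[\log(1+f_\theta/\eta)]=b$.

## 5. Latent bias

Let the target distribution $F$ have density $f$, and let $G=(1-\varepsilon)F+\varepsilon\Delta$. If a candidate density vanishes on the support of $\Delta$, the contamination only replaces $b$ by $b/(1-\varepsilon)$ in (4.1). By Theorem 4.1, the target is optimal for every admissible value of this constant. This suggests a small latent bias, provided that no candidate gains by fitting the outliers.

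The proviso restricts the weight. Suppose that $\rho(\infty)=\infty$, and take any sample of size $n$. Choose $t$ with $\rho(t)=nb$ and put $\varphi(x)=t-|x-x_1|^2/(2\sigma^2)$. Then $R_{G_n}(\varphi)\ge b$, while $V(\varphi)$ is proportional to $\sigma^d$. Thus the infimum of $C$ over the normal model is zero and is not attained. This degeneracy affects every nondecreasing weight, including the density power.

We therefore assume that

$$
\xi\in C^1,\qquad \int_{-\infty}^\infty\xi=1,\qquad |\xi'|\le\xi/2,\qquad b=1/2 . \tag{5.1}
$$

Two examples are

$$
\xi(t)=\frac{\gamma e^{\gamma t}}{(1+e^{\gamma t})^2}\quad(0<\gamma\le1/2),\qquad\qquad \xi(t)=\frac{2}{\pi(4+t^2)}. \tag{5.2}
$$

The first has the same left tail as the density power weight. The second is the Cauchy-shaped weight.

Let $\mathcal F_d$ be the class of upper semicontinuous log-concave densities on $\mathbb R^d$. A model $\mathcal M\subset\mathcal F_d$ is called *closed* if it is closed in $L_1$. The normal model and $\mathcal F_d$ itself are examples. We measure error by $H^2(h,f)=\int(\sqrt h-\sqrt f)^2$. Let $\|x\|_f$ be the Mahalanobis distance of $x$ defined by the mean and covariance of $f$, and put

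$$
\nu_K=\int\rho(-\|x\|_f/K)\,\Delta(dx),\qquad \xi_T=\min_{-T\le t\le0}\xi(t).
$$

The overlap $\nu_K$ tends to zero as the outliers recede, however concentrated they are.

**Theorem 5.1.** *Assume (5.1) and let $\varepsilon_0<1/2$. There is a constant $K$, depending only on $d$, $\xi$ and $\varepsilon_0$, with the following property. Let $\mathcal M\subset\mathcal F_d$ be closed, $f\in\mathcal M$, $\varepsilon\le\varepsilon_0$, and let $\Delta$ be any distribution. Then $C(G,\cdot)$ attains its minimum on $\mathcal M$, and every minimizer $\hat f$ satisfies*

$$
H^2(\hat f,f)\le K\left(\frac{\varepsilon\nu_K}{\xi_T}+e^{-T/2}\right)\qquad\text{for all }T\ge0 .
$$

For the first weight in (5.2), optimizing over $T$ gives a bound of order $(\varepsilon\nu_K)^{1/(1+2\gamma)}$. This is exponentially small in the distance to the outliers.

No method achieves faster than exponential decay over $\mathcal F_1$. To see this, let $f_1$ be the standard exponential density and $f_0$ its normalized restriction to $[0,M+1]$. The mean and variance of $f_0$ are less than one. Hence $f_1$ is a contamination of $f_0$ with proportion $\varepsilon=e^{-M-1}$ and outliers at distance at least $M$. It is also an uncontaminated target. Since $H^2(f_0,f_1)=2-2\sqrt{1-\varepsilon}\ge\varepsilon$, every method has squared bias at least $e^{-M-1}/4$ for one of the two targets.

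The bound $1/2$ on the proportion is also necessary in general, because $\Delta$ may be a distant translate of $F$.

## 6. Asymptotic property

Suppose that a sample of size $n\ge2$ contains $(1-\varepsilon)n$ independent observations from $f$. The other observations are arbitrary and may depend on them. Let $\Delta$ be the empirical distribution of these outliers. Define

$$
r_n=\begin{cases}
n^{-4/5}, & d=1,\\
n^{-2/(d+1)}\log n, & d=2,3,\\
n^{-2/(d+1)}, & d\ge4 .
\end{cases}
$$

Up to logarithmic factors, this is the minimax squared Hellinger risk over $\mathcal F_d$ without outliers (Kim and Samworth, 2016; Kur, Dagan and Rakhlin, 2019).

**Theorem 6.1.** *Assume (5.1). Let $\mathcal M\subset\mathcal F_d$ be closed, $f\in\mathcal M$ and $\varepsilon\le\varepsilon_0<1/2$. There is a constant $K$, depending only on $d$, $\xi$ and $\varepsilon_0$, such that $C(G_n,\cdot)$ has a minimizer on $\mathcal M$ with probability at least $1-Ke^{-n/K}$. Let $\hat f$ be any minimizer when one exists, and any density otherwise. Then*

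$$
\mathrm E\,H^2(\hat f,f)\le K\left(\frac{r_n}{\xi_T^2}+\frac{\varepsilon\,\mathrm E\nu_K}{\xi_T}+e^{-T/2}\right)\qquad\text{for all }T\ge0 .
$$

For the Cauchy-shaped weight, $\xi_T$ is of order $T^{-2}$ and $\rho(-t)$ is of order $1/t$. Taking $T=2\log(e+1/\zeta)$ and enlarging $K$ gives

$$
\mathrm E\,H^2(\hat f,f)\le K\zeta\log^4(e+1/\zeta),\qquad
\zeta=r_n+\varepsilon\,\mathrm E\int\frac{\Delta(dx)}{1+\|x\|_f}. \tag{6.1}
$$

The estimator uses no knowledge of $\varepsilon$ or of the positions of the outliers. General robustness bounds, such as those for $\rho$-estimators under shape constraints (Baraud and Birgé, 2016), contain the distance from the data distribution to the model. That term remains of order $\varepsilon$ for distant outliers, whereas the corresponding term in (6.1) vanishes.

A lighter tail needs less separation. For $\xi(t)\propto\exp\{-(1+t^2)^{1/4}\}$ and $T=2\log n$, the bound is $r_nn^{o(1)}$ whenever all outliers are at distance at least $\log^3n$.

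## 7. Discussion

In the multivariate normal model, the density power is the only fixed smooth weight whose normalized equation always has an objective function. Its special position has a simple explanation. A shift only multiplies this weight by a constant, so its equation is already self-tuned.

The construction also covers the regression equation of Fujisawa (2013, Section 5). A conditional density $f(y|x;\theta)$ is a density with respect to the product of the empirical design distribution and $dy$, and that equation is (1.1) for this base measure. Theorems 3.1 and 4.1 (i), (iii) and (iv) do not depend on the base measure.

For a nondecreasing weight, the divergence gives a descent step. Let $\varphi^{(a)}$ be the current self-tuned log-density, and minimize $V(\varphi)$ over $\varphi=l(\cdot\,;\theta)+c$ subject to

$$
\mathrm E_G[\xi(\varphi^{(a)})(\varphi-\varphi^{(a)})]=0 .
$$

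Since $\rho$ is convex, any solution has $R_G(\varphi)\ge b$, so $C$ does not increase by (4.2). In an exponential family, the Lagrange condition is the iteration (E.2) of Fujisawa (2013) with shifted weights.

Several issues remain open. We give no algorithm for the global minimizer of Sections 5 and 6, and the constants there depend on the dimension. We have not shown that one weight gives both an exponentially small latent bias and the minimax rate. Theorem 3.2 does not cover the univariate normal model or the non-smooth threshold weight.

## Appendix A: Proof of Theorem 3.1

By (2.1), we may identify $\Psi$ with the one-form $dR-\lambda\,dV$. The estimating function of a submodel is its pullback. We have

$$
\Psi\wedge d\Psi=-dR\wedge d\lambda\wedge dV .
$$

The Frobenius theorem states that a nowhere zero smooth one-form $\omega$ with $\omega\wedge d\omega=0$ is locally a nowhere zero multiple of an exact form. This proves (i).

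For (ii), complete $(R,\lambda,V)$ to local coordinates $(R,\lambda,V,z_1,\dots,z_{k-3})$, in which $\theta_0=(R_0,\lambda_0,V_0,0)$. For small $\tau>0$, consider the curve with $z=0$ and

$$
V=V_0+\tau\sin t,\qquad \lambda=\lambda_0+\tau(1-\cos t),\qquad
R=R_0+\tau(\lambda_0+\tau)\sin t-\frac{\tau^2}{4}\sin2t .
$$

It passes through $\theta_0$, and it is a simple closed curve because $(V,\lambda)$ traces a circle. Its estimating function is

$$
\frac{dR}{dt}-\lambda\frac{dV}{dt}=\tau^2\Bigl(\cos^2t-\frac12\cos2t\Bigr)=\frac{\tau^2}{2}.
$$

Thus it has no root. A lower semicontinuous function attains its minimum on this curve, so it cannot be an objective function.

For (iii), put

$$
P(u)=\int_0^{u_1}v_1(t,u_2)\,dt+\int_0^{u_2}v_2(0,t)\,dt,\qquad Q=\frac{\partial P}{\partial u_2}-v_2 .
$$

Then $P(0)=Q(0)=0$ and $dP-Q\,du_2=v_1du_1+v_2du_2$. Define the submodel by

$$
V=V_0+\tau u_2,\quad \lambda=\lambda_0+\tau Q,\quad R=R_0+\tau\lambda_0u_2+\tau^2P,\quad (z_1,z_2)=\tau u,
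$$

with the remaining coordinates zero. For small $\tau$, it stays in the coordinate neighborhood. It is an embedding because $(z_1,z_2)=\tau u$. Finally, $dR-\lambda\,dV=\tau^2(dP-Q\,du_2)$. ∎

## Appendix B: Proof of Theorem 3.2

The derivatives of $l$ with respect to $\theta$ are polynomials in $x$. On each left half-line, $\rho$ and its derivatives are bounded, and $U$ and its derivatives are $O(e^t)$. Hence the equation is regular. Also, $k=d(d+3)/2\ge5$.

Let $a=-\frac12\log\det(2\pi\Sigma)$. Under $f_\theta$, the variable $l$ is distributed as $a-\chi^2_d/2$. Since $e^{-t}U(t)=\int_0^\infty e^{-r}\xi(t-r)\,dr$,

$$
V=\mathrm E\,\xi(a-\chi^2_{d+2}/2),\qquad N:=\int e^l\xi(l)\,dx=\mathrm E\,\xi(a-\chi^2_d/2).
$$

Both depend on $\theta$ only through $a$.

We first find $a_0$ such that $dV/da\ne0$ at $a_0$ and $\xi'/\xi$ is not constant on $(-\infty,a_0)$. Let $a_1$ be the supremum of those $t$ for which $\xi'/\xi$ is constant on $(-\infty,t)$. By assumption, $a_1<\infty$.

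If $a_1=-\infty$, any point with $dV/da\neq0$ will do. Such a point exists because $0<V\le\rho(a)\to0$ as $a\to-\infty$. If $a_1$ is finite, then $\xi(t)=Ae^{\gamma t}$ for $t\le a_1$, with $\gamma>0$ by integrability. In that case $dV/da=\gamma V>0$ at $a_1$, and we take $a_0$ slightly larger than $a_1$. For the logistic weight, $\xi'>0$ and $\xi'/\xi$ is strictly decreasing, so every $a_0$ works.

Let $\theta_0$ be any parameter with $a=a_0$, and write $l_i=l(x_i;\theta_0)$. At $\theta_0$, we have $\nabla V\ne0$ and $\nabla_\mu V=0$. By symmetry, the normal component of $G$ contributes nothing to the derivatives with respect to $\mu$. Therefore

$$
\nabla_\mu R=\frac\varepsilon n\Sigma_0^{-1}\sum_i\xi(l_i)(x_i-\mu_0),\qquad
\nabla_\mu\lambda=\frac{\varepsilon}{nN}\Sigma_0^{-1}\sum_i\xi'(l_i)(x_i-\mu_0).
$$

The three gradients are independent whenever the two sums are independent.

Choose $x_1-\mu_0$ and $x_2-\mu_0$ in independent directions, with lengths such that $(\xi'/\xi)(l_1)\ne(\xi'/\xi)(l_2)$. Put the other observations at $\mu_0$. The Gram determinant of the two sums is then nonzero, and it stays nonzero on an open set of samples. If $\xi$ is analytic, this determinant is an analytic function of the sample that is not identically zero, so its zero set is null. Theorem 3.1 now applies. ∎

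## Appendix C: Proof of Theorem 4.1

For (i), we may assume that $C(G,h)<\infty$. Put $c_*=c(G,g)$, $\varphi_*=\log g+c_*$ and $\varphi=\log h+c(G,h)$. The constant $c_*$ exists because $b<\rho(\infty)$. Both $V(\varphi)$ and $V(\varphi_*)$ are positive and finite, by boundedness of the densities and $U(t)\le e^t\rho(t)$. Since $R_G(\varphi)=R_G(\varphi_*)$,

$$
\begin{aligned}
V(\varphi)-V(\varphi_*)&=V(\varphi)-V(\varphi_*)-e^{c_*}\{R_G(\varphi)-R_G(\varphi_*)\}\\
&=\int\int_{\varphi_*(x)}^{\varphi(x)}\bigl(e^t-e^{\varphi_*(x)}\bigr)\xi(t)\,dt\,dx .
\end{aligned}
$$

The inner integral is nonnegative and vanishes only when $\varphi(x)=\varphi_*(x)$. Equality therefore forces $g$ and $h$ to be proportional, and hence equal.

Under $x\mapsto Ax+x_0$, every log-density decreases by $\log|\det A|$, and the constant in (4.1) increases by the same amount. Thus every value of $C$ is multiplied by $|\det A|$, which proves (ii).

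In (iii), the tuning function is continuously differentiable by the implicit function theorem, which suffices for (2.1). Since $R\equiv b$, we get $\Psi=-\lambda\nabla V$.

In (iv), equation (4.1) reads $e^{\gamma c}\int gh^\gamma=\gamma b$, and $C=e^{(1+\gamma)c}\int h^{1+\gamma}/(1+\gamma)$. Eliminating $c$ gives the formula. ∎

## Appendix D: Proof of Theorem 5.1

From now on, $K$ denotes a large constant depending only on $d$, $\xi$ and $\varepsilon_0$, which may change between occurrences. Condition (5.1) implies

$$
e^{-|u|/2}\le\xi(t+u)/\xi(t)\le e^{|u|/2}. \tag{D.1}
$$

Consequently, $\xi\le1/4$, $U(\infty)=\infty$, and $\rho(t+u)\le e^{u/2}\rho(t)$ for $u\ge0$.

An affine transformation multiplies $C$ by a constant and preserves $H$ and the closedness of $\mathcal M$. We may thus assume that $f$ has mean zero and identity covariance. Every such log-concave density satisfies

$$
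f(x)\le e^{K-|x|/K} \tag{D.2}
$$

(Kim and Samworth, 2016, Theorem 5(a)). Write $l=\log f$ and $\alpha=1/2-\varepsilon_0$.

To cover Theorem 6.1 as well, let $G=(1-\varepsilon)P+\varepsilon\Delta$, where $P$ is any distribution with

$$
\kappa:=\sup_{A\text{ convex}}|P(A)-F(A)|\le\alpha/2 . \tag{D.3}
$$

Since $\rho(\varphi)=\int\xi(t)1\{\varphi>t\}\,dt$, we have $|R_P(\varphi)-R_F(\varphi)|\le\kappa$ for every concave $\varphi$.

*Step 1: A reference point.* By (D.2), $R_F(l+c)\le\rho(K+c)$ and

$$
F(l<-t)\le e^{-t/2}\int\sqrt f\le Ke^{-t/2}.
$$

Thus $R_F(l+c)$ tends to zero as $c\to-\infty$ and to one as $c\to\infty$, uniformly in $f$. The number $1/\{2(1-\varepsilon)\}$ lies in $[1/2,1-\alpha]$. By (D.3) and continuity, there is $c_*$ with $|c_*|\le K$ such that $\varphi_*=l+c_*$ satisfies

$$
(1-\varepsilon)R_P(\varphi_*)=1/2 . \tag{D.4}
$$

In particular, $R_G(\varphi_*)\ge1/2$ and $V(\varphi_*)\le e^{c_*}\le K$. By (4.2), minimizing $C$ is equivalent to minimizing $V$ over the set

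$$
\mathcal C=\{\varphi=\log h+c:\ h\in\mathcal M,\ c\in\mathbb R,\ R_G(\varphi)\ge1/2,\ V(\varphi)\le V(\varphi_*)\},
$$

which contains $\varphi_*$.

*Step 2: An envelope.* Let $\varphi\in\mathcal C$. Since $\rho\le1$, we have $R_P(\varphi)\ge\alpha$, and so $R_F(\varphi)\ge\alpha/2$. Choose $t_0>0$ with $\rho(-t_0)\le\alpha/4$. Then $F(\varphi\ge-t_0)\ge\alpha/4$.

By (D.2), the convex set $\{\varphi\ge-t_0\}\cap\{|x|\le K\}$ has volume at least $1/K$. The volume of a convex body is at most its inradius times its surface area, and the surface area here is at most that of the enclosing ball. Hence this set contains a ball $B$ of radius at least $1/K$. Let $x_0$ be its center.

If $\varphi(y)=M\ge t_0$, concavity gives $\varphi\ge M/2$ on $\frac34y+\frac14B$. Hence $U(M/2)\le K$, and so $M\le K$.

If $\varphi(y)\ge-t_0-1$, the same inequality holds on the convex hull of $y$ and $B$, whose volume is at least $|y-x_0|/K$. Since $V(\varphi)\le K$, this forces $|y-x_0|<K_1$ for a constant $K_1$. Thus $\varphi$ drops by at least one over the first $K_1$ units of each ray from $x_0$, and by concavity it continues to drop at least at this rate. We conclude that, for a constant $K_0$,

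$$
\varphi(x)\le K_0-|x|/K_0,\qquad \int e^\varphi\ge1/K_0 . \tag{D.5}
$$

We enlarge $K_0$ so that $|c_*|\le K_0$.

*Step 3: Existence.* Let $\varphi_j=\log h_j+c_j$ be a minimizing sequence in $\mathcal C$. By (D.5), the $c_j$ are bounded and the $h_j$ have a common integrable envelope. Along a subsequence, $c_j\to c$ and $h_j$ converges weakly to a density $h$.

If log-concave densities converge weakly to a density, the limit is log-concave and the convergence holds almost everywhere (Cule and Samworth, 2010, Proposition 2). The convergence therefore holds in $L_1$, and the upper semicontinuous version of $h$ belongs to $\mathcal M$. Put $\varphi=\log h+c$.

Fix any $x$. For almost every $z$ with $h(z)>0$, convergence holds at $z$ and at all the points $x_q=(1-1/q)x+z/q$, $q=2,3,\dots$. Concavity gives

$$
(1-1/q)\varphi_j(x)\le\varphi_j(x_q)-\varphi_j(z)/q .
$$

Letting $j\to\infty$ and then $q\to\infty$ yields $\limsup_j\varphi_j(x)\le\varphi(x)$. Fatou's lemma now gives $R_G(\varphi)\ge1/2$ and $V(\varphi)\le\liminf_jV(\varphi_j)$. Hence the minimum is attained.

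*Step 4: A pointwise inequality.* Following an idea of Wong and Shen (1995), we truncate the log-ratio from below. For $u,v\in[-\infty,\infty)$, not both $-\infty$, put

$$
\beta(u,v)=U(v)-U(u)-e^u\{\rho(v\vee(u-3))-\rho(u)\}.
$$

We claim that

$$
\beta(u,v)\ge\tfrac16\,\xi(u\vee v)\,(e^{u/2}-e^{v/2})^2 . \tag{D.6}
$$

If $v\ge u-3$, then $\beta=\int_u^v(e^t-e^u)\xi(t)\,dt$. For $|u-v|\le3$, the claim follows from (D.1), $e^{-3/2}>1/6$ and

$$
\int_u^v(e^t-e^u)\,dt\ge(e^{u/2}-e^{v/2})^2 .
$$

For $v>u+3$, restricting the integral to $[v-1,v]$ gives

$$
\beta\ge(e^{-1}-e^{-3})e^{-1/2}e^v\xi(v)\ge e^v\xi(v)/6 .
$$

For $v<u-3$, (D.1) gives

$$
\begin{aligned}
\beta&=\int_{u-3}^u(e^u-e^t)\xi(t)\,dt-\int_v^{u-3}e^t\xi(t)\,dt\\
&\ge e^u\xi(u)\Bigl\{\int_0^3(1-e^{-r})e^{-r/2}dr-\int_3^\infty e^{-r/2}dr\Bigr\}\ge0.4\,e^u\xi(u).
\end{aligned}
$$

Since $(e^{u/2}-e^{v/2})^2\le e^{u\vee v}$, this proves (D.6).

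*Step 5: The basic inequality.* Let $\hat f$ be a minimizer, and put $\hat\varphi=\log\hat f+c(G,\hat f)\in\mathcal C$. Define

$$
\psi_{\varphi,c}=\rho\bigl(\varphi\vee(l+c-3)\bigr)-\rho(l+c),\qquad
\sigma(\varphi,c)=\bigl\|e^{\varphi/2}-e^{(l+c)/2}\bigr\|_{L_2(dx)} .
$$

Write $\hat\psi$ and $\hat\sigma$ for their values at $(\hat\varphi,c_*)$, and $P\psi$ for $\int\psi\,dP$.

By (D.5) and (D.1), $R_\Delta(\hat\varphi)\le K\nu_K$. Together with $R_G(\hat\varphi)=1/2$ and (D.4), this gives

$$
P\hat\psi\ge R_P(\hat\varphi)-R_P(\varphi_*)\ge-K\varepsilon\nu_K .
$$

Since $V(\hat\varphi)\le V(\varphi_*)$, and with $\beta(-\infty,-\infty)=0$,

$$
\int\beta(\varphi_*,\hat\varphi)\,dx=V(\hat\varphi)-V(\varphi_*)-e^{c_*}F\hat\psi
\le e^{c_*}\{(P-F)\hat\psi+K\varepsilon\nu_K\}.
$$

Where $\varphi_*\vee\hat\varphi\ge-T$, we have $\xi(\varphi_*\vee\hat\varphi)\ge\xi_T/K$, and we use (D.6). Elsewhere,

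$$
(e^{\varphi_*/2}-e^{\hat\varphi/2})^2\le e^{-T/2}(e^{\varphi_*/2}+e^{\hat\varphi/2}),
$$

and the integral of the right side is at most $Ke^{-T/2}$ by (D.5). Therefore

$$
\hat\sigma^2\le\frac{K}{\xi_T}\Bigl[\{(P-F)\hat\psi\}_++\varepsilon\nu_K\Bigr]+Ke^{-T/2}. \tag{D.7}
$$

Normalizing the two functions in $L_2$ gives $H(\hat f,f)\le2e^{-c_*/2}\hat\sigma\le K\hat\sigma$. Taking $P=F$ proves the theorem. ∎

## Appendix E: Proof of Theorem 6.1

Let $P$ be the empirical distribution of the $m=(1-\varepsilon)n$ observations from $f$. Put $r=r_m$, so that $r\le Kr_n$. Outer expectations are used where measurability is in question.

For a log-concave distribution in dimension $d\ge4$, the discrepancy in (D.3) satisfies $\mathrm E\kappa\le Km^{-2/(d+1)}$ (Kur, Dagan and Rakhlin, 2019, Corollary 1). For $d\le3$, adding independent normal coordinates gives $\mathrm E\kappa\le Km^{-2/5}$. By the bounded differences inequality,

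$$
\Pr(\kappa>\mathrm E\kappa+t)\le e^{-2mt^2}. \tag{E.1}
$$

Thus (D.3) holds, and a minimizer exists, outside an event of probability at most $Ke^{-n/K}$. Since $H^2\le2$, this event contributes at most $Kr_n$ to the risk.

Let $\Phi$ be the class of upper semicontinuous concave functions satisfying (D.5), and put

$$
Z(\tau)=\sup\bigl[\{(P-F)\psi_{\varphi,c}\}_+:\ \varphi\in\Phi,\ |c|\le K_0,\ \sigma(\varphi,c)\le\tau\bigr].
$$

We show that

$$
\{\mathrm EZ(\tau)^2\}^{1/2}\le Kr^{5/8}\tau^{3/4}\qquad\text{for }\sqrt r\le\tau\le K . \tag{E.2}
$$

Note that $r\le r^{5/8}\tau^{3/4}$ in this range.

*The case $d\ge4$.* The upper level sets of $\varphi\vee(l+c-3)$ are unions of two convex sets. Inclusion and exclusion therefore gives $Z(\tau)\le4\kappa$. By (E.1), $(\mathrm E\kappa^2)^{1/2}\le Kr$, which proves (E.2).

*The case $d\le3$.* Consider the log-concave densities whose mean has norm at most one and whose covariance eigenvalues lie in $[1-\eta_d,1+\eta_d]$, for a certain $\eta_d>0$. Kim and Samworth (2016, Theorem 8) bound their Hellinger bracketing entropy at scale $u$ by

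$$
\mathcal E(u)=Ku^{-1/2},\qquad Ku^{-1}\{1\vee\log(1/u)\}^{3/2},\qquad Ku^{-2}
$$

for $d=1,2,3$, respectively.

For $\varphi\in\Phi$, the density $e^\varphi/\int e^\varphi$ has uniformly bounded second moments and uniformly bounded one-dimensional marginal densities. Its covariance eigenvalues therefore lie in $[1/K,K]$, and finitely many affine images of the above class contain all these densities. Discretizing the total mass adds $K\log(K/u)$ to the entropy. Hence $\{e^{\varphi/2}:\varphi\in\Phi\}$ satisfies the same bound in $L_2(dx)$ for bounded $u$.

As a function of $w=e^{\varphi(x)/2}$, the value $\psi_{\varphi,c}(x)$ is nondecreasing and vanishes at $w=e^{(l(x)+c)/2}$. Its derivative is $2\xi(2\log w)/w$ for $w>e^{(l(x)+c-3)/2}$ and zero for smaller $w$. It is thus Lipschitz with constant $K/\sqrt{f(x)}$. It is also uniformly Lipschitz in $c$. It follows that $\|\psi_{\varphi,c}\|_{L_2(F)}\le K\sigma(\varphi,c)$, and that the functions $\psi_{\varphi,c}$ have $L_2(F)$ bracketing entropy at most $K\mathcal E(u)$.

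We use the following form of Theorem 6.8 of Massart (2007). Suppose that a class of functions is bounded by one, has $L_2(F)$ norms at most $\delta$, and has bracketing entropy at most $\mathcal E(u)$. With probability at least $1-e^{-t}$, the supremum of $(P-F)\psi$ is at most a universal constant times

$$
\frac1{\sqrt m}\int_0^\delta\sqrt{\mathcal E(u)\wedge m}\,du+\frac{(1+\delta)\mathcal E(\delta)}{m}+\delta\sqrt{\frac tm}+\frac tm .
$$

Take $\delta=K\tau$. Up to constants, the first term is at most $r^{5/8}\tau^{3/4}$, $r^{3/4}\tau^{1/2}$ and $r$ for $d=1,2,3$, respectively. The second is at most $Kr$. Moreover, $\tau/\sqrt m\le Kr^{5/8}\tau^{3/4}$ and $1/m\le Kr$. Integrating the tail bound proves (E.2).

*Conclusion.* Let $\tau_j=2^j\sqrt r$ for $j=0,\dots,J$, where $\tau_J$ is the first term exceeding the uniform bound on $\sigma(\varphi,c)$. Put $Y=2\sum_jZ(\tau_j)/\tau_j$. By (E.2),

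$$
(\mathrm EY^2)^{1/2}\le Kr^{5/8}\sum_j\tau_j^{-1/4}\le K\sqrt r .
$$

On the event (D.3), the least $j$ with $\hat\sigma\le\tau_j$ gives $\{(P-F)\hat\psi\}_+\le Y(\hat\sigma\vee\sqrt r)$. Substituting this into (D.7) and solving the quadratic inequality, we obtain

$$
\hat\sigma^2\le r+K\Bigl(\frac{Y^2}{\xi_T^2}+\frac{\varepsilon\nu_K}{\xi_T}+e^{-T/2}\Bigr).
$$

Since $H(\hat f,f)\le K\hat\sigma$ and $\xi_T\le1$, taking expectations proves the theorem. ∎
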